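# Eigenvalue basins and existence conditions for quadratic programming with up to three real or four complex sign-indefinite quadratic equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a positive-semidefinite quadratic form over a nonempty set on which $m$ possibly indefinite quadratic forms take prescribed values, not all zero. Here $m\le3$ for real variables and $m\le4$ for complex variables. At the largest values of $m$, Lagrangian duality can fail. We show that, after an elementary reduction, the infimum is nevertheless determined by the two smallest eigenvalues of a multiparameter matrix pencil. When duality fails, the second eigenvalue singles out a convex region of multipliers. The null spaces of the pencil on the boundary of this region, including its points at infinity, give the entire solution set and a necessary and sufficient condition for existence. No constraint qualification, regularity of the pencil, or compactness is required. We also determine the infimum and the solution set for matrix unknowns with $p$ columns and at most $(p+1)(p+2)/2$ real or $(p+1)^2$ complex constraints.

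**Keywords** Matrix pencil · Quadratic programming · Existence theory · Duality gap

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $M,N_1,\dots,N_m\in\mathbb F^{n\times n}$ be Hermitian, and let $\gamma_1,\dots,\gamma_m$ be real and not all zero. We study the quadratically constrained quadratic programming (QCQP) problem

$$\min_{\Theta\in\mathbb F^{n\times p}}\ \operatorname{tr}\Theta^*M\Theta \tag{1}$$

subject to

$$\operatorname{tr}\Theta^*N_i\Theta=\gamma_i,\qquad i=1,\dots,m. \tag{2}$$

We assume that

$$m\le h_{p+1}, \tag{3}$$

where $h_r$ is the real dimension of the space of $r\times r$ Hermitian matrices. Thus $h_r=r(r+1)/2$ over $\mathbb R$ and $h_r=r^2$ over $\mathbb C$. The principal case is that of a vector unknown, $p=1$, where (3) allows three real or four complex constraints.

Palanthandalam-Madapusi, Van Pelt and Bernstein [15] treat the real case with $m=p=1$, $M\ge0$ and $\gamma_1>0$. Their main result, Theorem 5.10, identifies the solutions with the feasible vectors in the null space of $M-\alpha_{\max}N_1$, where $\alpha_{\max}$ is the largest $\alpha$ for which $M-\alpha N_1\ge0$.

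Most extensions likewise rely on a positive-semidefinite member of the pencil. One inhomogeneous equality constraint is treated in [22], and systems of two quadratic functions in [21]. Polyak [18] characterizes the minimizers for two real homogeneous constraints under definiteness and Slater conditions; see also [20, Theorem 2.7] and the recent convexity results in [12]. Complex and matrix unknowns are considered in [13] and [7]. In general, the rank bound of Barvinok [5] and Pataki [16] makes the semidefinite relaxation exact when $m<h_{p+1}$.

This exactness is lost at $m=h_{p+1}$. A rank bound survives for bounded feasibility problems with $n\ge p+2$ [6], but optimization problems can have a duality gap. The best-known instance is the Celis–Dennis–Tapia (CDT) problem. Tests for a gap under Slater conditions are given in [4,10] for two inhomogeneous constraints, and by Ai, Liang and Yuan [3] for three real or four complex homogeneous constraints. These tests do not supply the optimal value or the minimizers when a gap is present. Algorithms for the CDT problem are given in [8,19], and necessary conditions that allow one negative eigenvalue in [17,23].

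In the present paper we extend the theorem of [15] to the whole range (3), including problems with a duality gap. The new case is $m=h_{p+1}$. The missing semidefinite matrix is replaced by a *basin*, that is, a component of the set where the $(p+1)$st smallest eigenvalue of the pencil is negative, on which that eigenvalue vanishes at infinity. For feasible problems with $M\ge0$, and somewhat more generally, we obtain:

- the infimum, whether or not it is attained (Theorem 4.1);
- the solution set and the existence condition (Theorems 5.2 and 6.2);
- a minimax formula for the optimal value when the normalizing constraint is positive definite, which applies to the CDT problem (Theorem 7.1).

The closest ideas come from topology. Agrachev [1] and Agrachev and Lerario [2] compute the homology of a set defined by real quadratic forms from the inertia of their combinations and associated characteristic classes. Blekherman and Dunbar [9] apply this theory to three real forms with a smooth determinantal curve. They relate the absence of common zeros to a hyperbolicity cone whose members are definite or have two negative eigenvalues. Such a cone corresponds to our basin in the generic real case with $p=1$, so that case of Theorem 3.5 and Proposition 6.1 should be credited to these works. Our argument needs no smoothness, and it allows common zeros, which are always present at the optimal value. It also applies to both fields and to every $p$.

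**Notation** $\mathcal R(A)$ and $\mathcal N(A)$ denote the range and null space, and $\|\cdot\|$ is the Frobenius norm. For Hermitian $A$ and $X$, we write $\langle A,X\rangle=\operatorname{tr}AX$ and $A[\Theta]=\operatorname{tr}\Theta^*A\Theta$. The eigenvalues of $A$ are $\lambda_1(A)\le\dots\le\lambda_n(A)$, with $\lambda_j(A)=+\infty$ for $j>n$. The restriction of the form $A$ to a subspace $E$ is $A|_E$. *Indefinite* means having eigenvalues of both signs.

**Table 1** Real examples with $p=1$ and $\gamma=1$, in the notation of Sect. 2. In each, $\alpha_{\max}=1$ and there is a duality gap. Details are in the Appendix.

| Example | $M$ | $N$ | $L_1$ | $L_2$ | Basin | Solutions |
|---|---|---|---|---|---|---|
| 1 | $(x+y+z)^2$ | $x^2$ | $y^2-x^2$ | $z^2-x^2$ | Triangle | 6 |
| 2 | $y^2$ | $u^2+v^2-x^2-y^2$ | $x^2-u^2+v^2$ | $2xy-2uv$ | Disk | None |
| 3 | $2x^2+2y^2$ | $x^2+y^2+u^2+v^2$ | $x^2-y^2-u^2+v^2$ | $2xy-2uv$ | Disk | Two circles |
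| 4 | $x^2+y^2+(x-y+z)^2$ | $x^2+y^2+z^2$ | $2xy$ | $2z(x+y)$ | Unbounded | 2 |

## 2 Quadratic programming problem

Put $k=m-1$ and $q=p+1$, so that $k+1\le h_q$. After an invertible linear combination of the constraints, their right-hand sides become $\gamma,0,\dots,0$ with $\gamma>0$. Denote the resulting matrices by $N,L_1,\dots,L_k$, and define

$$\mathcal Z\triangleq\{\Theta: L_1[\Theta]=\dots=L_k[\Theta]=0\},\qquad \mathcal D\triangleq\{\Theta\in\mathcal Z:N[\Theta]=\gamma\}.$$

The QCQP problem is

$$\min_{\Theta\in\mathcal D}M[\Theta], \tag{4}$$

and $\mathcal W$ denotes its solution set.

For $d\in\mathbb R^k$, let $L(d)\triangleq\sum_i d_iL_i$. We call the family $L_1,\dots,L_k$ *reduced* if $L(d)$ is indefinite for every $d\ne0$. The empty family is reduced.

**Proposition 2.1** *There exist a subspace $U$ and a subfamily of $L_1,\dots,L_k$ whose restriction to $U$ is reduced, such that $\Theta\in\mathcal Z$ if and only if $\mathcal R(\Theta)\subseteq U$ and $\Theta$ satisfies the equations of the subfamily.*

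*Proof* Suppose that $L(d)$ is semidefinite, possibly zero, for some $d\neq0$. Then every $\Theta\in\mathcal Z$ satisfies $L(d)\Theta=0$. On $\mathcal N(L(d))$, an equation with $d_i\ne0$ follows from the others. Restrict to this subspace, delete that equation, and repeat. The process ends after at most $k$ steps. □

This reduction preserves the feasible set, the cost, condition (3), and the properties $M\ge0$ and $N>0$. We therefore assume from now on, without loss of generality, that the family is reduced.

## 3 Matrix pencil and eigenvalue basins

For Hermitian $A$, define the *pencil* $P_A$ and the open set $\mathcal U_A$ by

$$P_A(\beta)\triangleq A-L(\beta),\qquad \mathcal U_A\triangleq\{\beta\in\mathbb R^k:\lambda_q(P_A(\beta))<0\}.$$

**Definition 3.1** Let $k+1=h_q$. A *basin* of $P_A$ is a connected component $\Omega$ of $\mathcal U_A$ such that
$$\{\beta\in\Omega:\lambda_q(P_A(\beta))\le-\varepsilon\}$$
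is bounded for every $\varepsilon>0$. If $k+1<h_q$, then by convention $P_A$ has no basin.

In particular, when $k+1=h_q$, every bounded component is a basin.

For a $q$-dimensional subspace $E$, let
$$C_E\triangleq\{\beta:P_A(\beta)|_E<0\}.$$
These sets are open and convex, and their union is $\mathcal U_A$ by the Courant–Fischer theorem. For a component $\Omega$ of $\mathcal U_A$, let
$$\mathcal E(\Omega)\triangleq\{E:\varnothing\ne C_E\subseteq\Omega\}.$$
This is a nonempty open subset of the compact Grassmannian of $q$-dimensional subspaces.

The first assertion of the next lemma is the rank reduction of [5,16]. The second is related to the connectedness of the one-skeleton of a convex body [14].

**Lemma 3.2** *Let $F$ be the set of positive-semidefinite solutions of at most $h_q$ real affine equations, and let $F_r\triangleq\{X\in F:\operatorname{rank}X\le r\}$. For every $X\in F$, there exists $Y\in F_q$ with $\mathcal R(Y)\subseteq\mathcal R(X)$. Furthermore, $F_q$ is connected.*

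*Proof* For $X\in F$ of rank $r>q$, let $F(X)=\{Y\in F:\mathcal R(Y)\subseteq\mathcal R(X)\}$. This closed convex set contains no line and has dimension at least $h_r-h_q\ge2$. Its relative boundary $\partial F(X)$ consists of its elements of rank less than $r$. The boundary is nonempty and connected, since radial projection from $X$ identifies it with a sphere from which a pointed closed convex cone has been removed. Passing repeatedly to the boundary proves the first assertion.

Next, $F_n=F$ is connected. Let $r>q$, assume that $F_r$ is connected, and suppose that $F_{r-1}$ is the disjoint union of nonempty closed sets $G_1$ and $G_2$. Enlarge $G_i$ to $\hat G_i$ by adding every $X$ of rank $r$ with $\partial F(X)\subseteq G_i$. Then $\hat G_1$ and $\hat G_2$ partition $F_r$. We obtain a contradiction by showing that both are closed.

It suffices to consider $X_j\in\hat G_i$ of rank $r$ with $X_j\to X$. Since $\dim F(X_j)\ge2$, the point $X_j$ lies on a chord $[Y_j,Z_j]$ of $F(X_j)$ along which the trace is constant. The endpoints lie in $G_i$ and are bounded in $j$. Passing to a subsequence gives $X\in[Y,Z]$ with $Y,Z\in G_i$.

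If $X$ is an endpoint, then $X\in G_i$. Otherwise, $\mathcal R(X)$ contains $\mathcal R(Y)$ and $\mathcal R(Z)$. If $\operatorname{rank}X=r$, then $Y\in\partial F(X)$, so $X\in\hat G_i$. If $\operatorname{rank}X<r$, then $[Y,Z]$ lies in $F_{r-1}$ and hence in $G_i$. Thus $\hat G_i$ is closed, and downward induction on $r$ completes the proof. □

**Lemma 3.3** *Let $\Omega$ be a basin of $P_A$, and let $E\in\mathcal E(\Omega)$. The following statements hold:*

*(i) $L(d)|_E$ is indefinite for every $d\ne0$.*

*(ii) There exists $W\ge0$ with range $E$ such that $\langle A,W\rangle=-1$ and $\langle L_i,W\rangle=0$ for all $i$.*

*(iii) $A|_E,L_1|_E,\dots,L_k|_E$ form a basis of the Hermitian forms on $E$. Every nonzero negative-semidefinite form on $E$ is a positive multiple of $P_A(\beta)|_E$ for some $\beta\in\overline\Omega$.*

*Proof* Fix $\beta_0\in C_E$. If $L(d)|_E\ge0$ with $d\neq0$, then the ray $\beta_0+sd$, $s\ge0$, lies in $C_E$, and $\lambda_q$ is bounded above on it by a negative constant. This contradicts Definition 3.1. Applying the same argument to $-d$ proves (i).

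By (i), the $k=h_q-1$ forms $L_i|_E$ span a hyperplane that contains no nonzero semidefinite form. A normal $W$ to this hyperplane is definite on $E$, since $x^*Wx=0$ would place $xx^*$ in the hyperplane. Choose $W$ positive definite on $E$. Then $\langle A,W\rangle=\langle P_A(\beta_0),W\rangle<0$. This proves (ii), after scaling, as well as the basis property.

Finally, write a nonzero form $G\le0$ on $E$ as $(tA-L(d))|_E$. Pairing with $W$ gives $t>0$. Thus $\beta=d/t$ satisfies $P_A(\beta)|_E\le0$, and the segment $[\beta_0,\beta)$ lies in $C_E$. Hence $\beta\in\overline\Omega$. □

The next result shows how a bounded basin takes the place of a semidefinite member of the pencil.

**Proposition 3.4** *If $\Omega$ is a bounded basin of $P_A$, then, for all $\Theta\in\mathbb F^{n\times p}$,*
$$\max_{\beta\in\overline\Omega}P_A(\beta)[\Theta]\ge0 .$$

*Proof* Suppose that $\phi(\beta)\triangleq P_A(\beta)[\Theta]$ is negative on $\overline\Omega$. Let $F$ be the set of $X\ge0$ satisfying the $h_q$ equations
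$$\langle A,X\rangle=A[\Theta],\qquad\langle L_i,X\rangle=L_i[\Theta],\quad i=1,\dots,k. \tag{5}$$
Every solution of (5) satisfies $\langle P_A(\beta),X\rangle=\phi(\beta)$.

Let $E\in\mathcal E(\Omega)$. By Lemma 3.3(iii), (5) has exactly one Hermitian solution $X_E$ with range in $E$, and $X_E$ has negative inner product with every nonzero negative-semidefinite form on $E$. Hence $X_E\ge0$ and $\operatorname{rank}X_E=q$. We show that
$$G\triangleq\{X_E:E\in\mathcal E(\Omega)\}$$
is open and closed in $F_q$.

An element of $F_q$ near $X_E$ has rank $q$ and range near $E$. It therefore belongs to $G$, so $G$ is open.

Now let $X_{E_j}\to X$, and note that $X\ne0$ by (5). By Lemma 3.3(iii), there exist $\beta_j\in\overline\Omega$ and $t_j>0$ with $P_A(\beta_j)|_{E_j}=-t_jI$. Pairing with $X_{E_j}$ gives $t_j=-\phi(\beta_j)/\operatorname{tr}X_{E_j}$. Along a subsequence, $E_j\to E$ and $\beta_j\to\beta\in\overline\Omega$, and thus
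$$P_A(\beta)|_E=\frac{\phi(\beta)}{\operatorname{tr}X}\,I<0 .$$
It follows that $\beta\in\overline\Omega\cap\mathcal U_A=\Omega$, $E\in\mathcal E(\Omega)$, and $X=X_E$. Hence $G$ is closed.

Lemma 3.2 now gives $G=F_q$. This is impossible, because $\Theta\Theta^*\in F_q$ has rank less than $q$. □

Let $\mathcal B$ be an arbitrary basin of $P_A$. For small $\varepsilon>0$, it contains a component $\Omega_\varepsilon$ of $\mathcal U_{A+\varepsilon I}$, which is bounded by Definition 3.1. Proposition 3.4 therefore gives

$$f_\varepsilon(\Theta)\triangleq\max_{\beta\in\overline{\Omega}_\varepsilon}P_A(\beta)[\Theta]+\varepsilon\|\Theta\|^2\ge0\qquad\text{for all }\Theta. \tag{6}$$

**Theorem 3.5** *$A[\Theta]\ge0$ for all $\Theta\in\mathcal Z$ if and only if one of the following statements holds:*

*(a) $P_A(\beta)\ge0$ for some $\beta\in\mathbb R^k$.*

*(b) $P_A$ has a basin $\mathcal B$.*

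*These statements exclude each other. In case (b), the basin is unique, and $\mathcal E(\mathcal B)$ is the set of ranges of the elements of rank at most $q$ in*
$$F\triangleq\{X\ge0:\langle A,X\rangle=-1,\ \langle L_i,X\rangle=0\text{ for all }i\}. \tag{7}$$

*Proof* On $\mathcal Z$ we have $P_A(\beta)[\Theta]=A[\Theta]$. Hence (a) is sufficient, and letting $\varepsilon\downarrow0$ in (6) shows that (b) is sufficient. In case (b), Lemma 3.3(ii) gives $W\ge0$ with $\langle P_A(\beta),W\rangle=-1$ for all $\beta$, which excludes (a).

Now assume that $A$ is nonnegative on $\mathcal Z$ and that (a) fails. Since the family is reduced, the span of the $L_i$ meets the positive-semidefinite cone only at $0$. Their sum is therefore a closed convex cone. Separating $A$ from it shows that $F\ne\varnothing$. By Lemma 3.2, $F_q$ is nonempty and connected. Note that $F$ contains no matrix of rank at most $p$, since such a matrix equals $\Theta\Theta^*$ with $\Theta\in\mathcal Z$ and $A[\Theta]=-1$.

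*Step 1: choice of $\mathcal B$.* Let $X\in F_q$ and $E=\mathcal R(X)$, so that $\dim E=q$. The forms $A|_E,L_1|_E,\dots,L_k|_E$ span the Hermitian forms on $E$. Otherwise, we could move $X$ in a direction orthogonal to all of them until its rank dropped. Consequently, $k+1=h_q$ and these forms are a basis.

Write $-I=(tA-L(d))|_E$. Pairing with $X$ gives $t=\operatorname{tr}X>0$, so $C_E\neq\varnothing$. The component of $\mathcal U_A$ containing $C_E$ is locally constant as a function of $X\in F_q$. It is thus a single component $\mathcal B$.

*Step 2: $\mathcal E(\mathcal B)$ is connected.* Fix $\beta\in\mathcal B$. Decompose vectors as $x=x_-+x_+$ along the negative and nonnegative spectral subspaces of $P_A(\beta)$. The maps $x\mapsto x_-+sx_+$, $0\le s\le1$, do not increase the form. They deform every $E$ with $\beta\in C_E$, through such subspaces, into the Grassmannian of the negative spectral subspace. Hence $\{E:\beta\in C_E\}$ is connected. It meets the corresponding set for every nearby $\beta$, and $\mathcal B$ is connected, so the claim follows.

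*Step 3: every $E\in\mathcal E(\mathcal B)$ is the range of an element of $F_q$.* By Step 1, the set of such ranges is a nonempty subset of $\mathcal E(\mathcal B)$. It is open, because the basis property and the positive definiteness of the solution of the equations in (7) persist under small changes of $E$. Next, for $X\in F$,
$$P_A(\beta)|_{\mathcal R(X)}\le-\varepsilon I\quad\text{implies}\quad\operatorname{tr}X\le1/\varepsilon. \tag{8}$$
If $X_j\in F_q$ and $\mathcal R(X_j)\to E\in\mathcal E(\mathcal B)$, then (8), with a fixed $\beta\in C_E$, shows that the $X_j$ are bounded. A limit point belongs to $F_q$ and has range $E$. The set of ranges is therefore also closed in $\mathcal E(\mathcal B)$, and Step 2 applies.

*Step 4: $\mathcal B$ is a basin.* Suppose that $\beta_j\in\mathcal B$, $\|\beta_j\|\to\infty$, and $\lambda_q(P_A(\beta_j))\le-\varepsilon$. Choose $E_j$ with $P_A(\beta_j)|_{E_j}\le-\varepsilon I$, and choose $X_j\in F_q$ with range $E_j$. By (8), we may assume that $X_j\to X\in F_q$, $E_j\to E=\mathcal R(X)$, and $\beta_j/\|\beta_j\|\to d$. Then $L(d)|_E\ge0$ and $\langle L(d),X\rangle=0$. Hence $L(d)|_E=0$, which contradicts the basis property in Step 1.

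Finally, let $\Omega$ be any basin, and let $E\in\mathcal E(\Omega)$. By Lemma 3.3(ii), $E$ is the range of an element of $F_q$. Thus $C_E\subseteq\Omega\cap\mathcal B$, and $\Omega=\mathcal B$. □

## 4 Properties of $\alpha_{\max}$

Define
$$\mathcal S\triangleq\{\alpha\in\mathbb R: P_{M-\alpha N}\text{ has a positive-semidefinite member or a basin}\}. \tag{9}$$
Membership in $\mathcal S$ depends only on the eigenvalues $\lambda_1$ and $\lambda_q$ of $M-\alpha N-L(\beta)$.

**For the rest of the paper we assume that $\mathcal D\ne\varnothing$ and $\mathcal S\ne\varnothing$.** The second assumption holds if $M\ge0$, since then $0\in\mathcal S$. It also holds for every Hermitian $M$ if $N>0$.

The following proof uses the scaling argument of [15, Theorem 5.8].

**Theorem 4.1** *$\mathcal S$ is a closed interval with a largest element $\alpha_{\max}$, and*
$$\inf_{\Theta\in\mathcal D}M[\Theta]=\alpha_{\max}\gamma. \tag{10}$$

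*Proof* By Theorem 3.5, $\alpha\in\mathcal S$ if and only if $M-\alpha N$ is nonnegative on $\mathcal Z$. Hence $\mathcal S$ is a closed interval. Denote the infimum by $\alpha_*\gamma$. Every $\alpha\in\mathcal S$ satisfies $\alpha\le\alpha_*$, so $\alpha_*$ is finite.

Fix $\alpha\in\mathcal S$, and let $\Theta\in\mathcal Z$. If $N[\Theta]>0$, then a multiple of $\Theta$ is feasible, so $(M-\alpha_*N)[\Theta]\ge0$. If $N[\Theta]\le0$, then
$$(M-\alpha_*N)[\Theta]\ge(M-\alpha N)[\Theta]\ge0 .$$
Thus $\alpha_*\in\mathcal S$. □

From now on, write
$$A\triangleq M-\alpha_{\max}N,\qquad P(\beta)\triangleq M-\alpha_{\max}N-L(\beta).$$
The *Lagrangian bound* of the reduced problem is the supremum of $\alpha\gamma$ over all $(\alpha,\beta)$ with $M-\alpha N-L(\beta)\ge0$.

**Corollary 4.2** *The Lagrangian bound is less than the infimum (10) if and only if $P$ has a basin.*

*Proof* The numbers $\alpha$ admitted in the Lagrangian bound form a subset of $\mathcal S$. This subset is closed, by the closedness of the cone used in the proof of Theorem 3.5. By that theorem, it omits $\alpha_{\max}$ exactly when $P$ has a basin. □

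Basins occur for every $p$ and both fields. Take $n=q+1$, $N=I$, $M=\operatorname{diag}(0_{q\times q},1)$, and $L_i=\operatorname{diag}(T_i,0)$, where the $T_i$ form a basis of the traceless Hermitian matrices. For $\Theta\in\mathcal Z$, the leading block of $\Theta\Theta^*$ is a singular multiple of $I_q$ and thus vanishes. Hence $\alpha_{\max}=1$, while the Lagrangian bound is $0$. The basin is $\{\beta:I+\sum_i\beta_iT_i>0\}$.

## 5 Existence of solutions

By Theorem 4.1,
$$\mathcal W=\{\Theta\in\mathcal D:A[\Theta]=0\}. \tag{11}$$
We now replace the quadratic equation in (11) by linear equations. When $P$ has a basin $\mathcal B$, let $\mathcal C$ be its closed convex hull, and let $\mathcal C^\infty$ be the set of unit recession directions of $\mathcal C$.

**Lemma 5.1** *Assume that $P$ has a basin, and let $\Theta_0\in\mathcal W$. Then $P(\beta)\Theta_0=0$ for some $\beta\in\mathcal C$, or $L(d)\Theta_0=0$ for some $d\in\mathcal C^\infty$.*

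*Proof* The function $f_\varepsilon$ in (6) is nonnegative, and $f_\varepsilon(\Theta_0)=\varepsilon\|\Theta_0\|^2$. Hence $f_\varepsilon(\Theta)+\|\Theta-\Theta_0\|^2$ has a minimizer $\Theta_\varepsilon$, and $\|\Theta_\varepsilon-\Theta_0\|^2\le\varepsilon\|\Theta_0\|^2$.

At a minimizer of the maximum of a compact smooth family of functions, $0$ is a convex combination of the gradients of the active functions [11]. Here the gradients are affine in $\beta$. Thus there exists $\beta_\varepsilon\in\mathcal C$ such that
$$(P(\beta_\varepsilon)+\varepsilon I)\Theta_\varepsilon+\Theta_\varepsilon-\Theta_0=0 .$$
As $\varepsilon\downarrow0$, we obtain $\Theta_\varepsilon\to\Theta_0$ and $P(\beta_\varepsilon)\Theta_\varepsilon\to0$. Along a subsequence, either $\beta_\varepsilon\to\beta\in\mathcal C$, or $\|\beta_\varepsilon\|\to\infty$ and $\beta_\varepsilon/\|\beta_\varepsilon\|\to d\in\mathcal C^\infty$. These cases give the two alternatives. □

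The second alternative leads to a problem with fewer constraints. Given $d\ne0$, restrict all forms to $\mathcal N(L(d))$, delete a redundant constraint, and apply Proposition 2.1. The resulting pencil has too few parameters to have a basin. By Theorem 3.5, it has a positive-semidefinite member. Let $\mathcal V(d)\subseteq\mathcal N(L(d))$ be the null space of any such member. Then, for $\Theta\in\mathcal Z$,
$$L(d)\Theta=0\ \text{ and }\ A[\Theta]=0\quad\Longleftrightarrow\quad\mathcal R(\Theta)\subseteq\mathcal V(d). \tag{12}$$

For a subspace $V$, write $\mathcal D(V)\triangleq\{\Theta\in\mathcal D:\mathcal R(\Theta)\subseteq V\}$. We can now state the main result.

**Theorem 5.2** *Let (4) be feasible and in reduced form, let $k+1\le h_{p+1}$, and assume that $M\ge0$ or, more generally, that $\mathcal S\ne\varnothing$. Then the infimum is $\alpha_{\max}\gamma$, and exactly one of the following cases occurs:*

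*(i) $P(\beta)\ge0$ for some $\beta$. For every such $\beta$,*
$$\mathcal W=\mathcal D\big(\mathcal N(P(\beta))\big). \tag{13}$$

*(ii) $P$ has a unique basin, and*
$$\mathcal W=\bigcup_{\beta\in\mathcal C}\mathcal D\big(\mathcal N(P(\beta))\big)\ \cup\bigcup_{d\in\mathcal C^\infty}\mathcal D\big(\mathcal V(d)\big). \tag{14}$$

*In either case, (4) has a solution if and only if one of the displayed subspaces contains the range of a feasible point.*

*Proof* The value and the dichotomy follow from Theorems 4.1 and 3.5. On $\mathcal D$ we have $A[\Theta]=P(\beta)[\Theta]$, so (11) gives (13). The same identity and (12) show that the right-hand side of (14) is contained in $\mathcal W$. Lemma 5.1 and (12) give the reverse inclusion. □

For $\mathbb F=\mathbb R$, $p=1$ and $k=0$, only case (i) occurs, and (13) is Theorem 5.10 of [15].

The condition $\mathcal D(V)\neq\varnothing$ is itself a pencil condition. Indeed, $\mathcal D(V)$ is empty exactly when $-N$ is nonnegative on the elements of $\mathcal Z$ with range in $V$. Theorem 3.5 decides this after restriction to $V$ and reduction.

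**Corollary 5.3** *Assume that $L(d)$ has at least $p+1$ positive eigenvalues for every $d\ne0$. Then every basin is bounded, and the second union in (14) is empty.*

*Proof* By compactness of the unit sphere, there exists $c>0$ such that $\lambda_q(P(\beta))\le\|A\|-c\|\beta\|$. Now apply Definition 3.1. □

For one constraint and $M\ge0$, the inequality $\alpha_{\max}>0$ guarantees a solution [15, Corollary 8.7]. Example 2 in Table 1 shows that this implication does not extend to three constraints.

## 6 Solutions for vector unknowns

In this section $p=1$, so a basin requires $k=2$ over $\mathbb R$ and $k=3$ over $\mathbb C$. A *negative plane* of a Hermitian matrix $H$ is a two-dimensional subspace on which $H$ is negative definite.

If $\lambda_2(H)<0$ and $H[x]<0$, then $x$ lies in a negative plane. To see this, choose a nonzero $e$ in any negative plane with $e^*Hx=0$, and take the span of $x$ and $e$.

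**Proposition 6.1** *If $p=1$, then every basin is convex.*

*Proof* Suppose that the segment joining two points of a basin contains a point where $\lambda_2\ge0$. Choose $t<0$ larger than the values of $\lambda_2$ at the two endpoints. By Definition 3.1, each of the two rays that extend the segment contains a point where $\lambda_2>t$.

After subtracting $tI$, we obtain a one-parameter Hermitian pencil $G-sH$ whose second eigenvalue has signs $+,-,+,-,+$ at five increasing values of $s$. A small perturbation preserves these signs and makes $H$ and the five matrices nonsingular.

Let $H$ have $a$ negative eigenvalues. The number of negative eigenvalues of $G-sH$ is $a$ for $s\ll0$ and $n-a$ for $s\gg0$. Its total variation, over nonsingular values of $s$, is therefore at least
$$(a-1)+4+(n-a-1)=n+2 .$$
However, its jump at a root of $\det(G-sH)$ is at most the nullity there, and hence at most the multiplicity of the root. Since the determinant has degree $n$, this is a contradiction. □

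For $d\ne0$, define the *null space at infinity*
$$\mathcal N_\infty(d)\triangleq\{\theta: L(d)\theta=0,\ A\theta\in\mathcal R(L(d))\}.$$

**Theorem 6.2** *Assume that $p=1$ and that $P$ has a basin $\mathcal B$. Then $P(\beta)$ has exactly one negative eigenvalue for every $\beta\in\partial\mathcal B$, and*
$$\mathcal W=\mathcal D\cap\Big(\bigcup_{\beta\in\partial\mathcal B}\mathcal N(P(\beta))\ \cup\bigcup_{d\in\mathcal C^\infty}\mathcal N_\infty(d)\Big). \tag{15}$$

*Proof* On $\partial\mathcal B$ we have $\lambda_2=0$, and $\lambda_1<0$ by Theorem 3.5. Every vector in $\mathcal N_\infty(d)$ satisfies $A[\theta]=0$, so the right-hand side of (15) is contained in $\mathcal W$.

Conversely, let $\theta\in\mathcal W$. Proposition 6.1 gives $\mathcal C=\overline{\mathcal B}$. By Lemma 5.1, only two cases need attention.

First, suppose that $L(d)\theta=0$ with $d\in\mathcal C^\infty$. Let $K=\mathcal N(L(d))$ and $\beta\in\mathcal B$. If some $x\in K$ satisfied $P(\beta)[x]<0$, it would lie in a negative plane on which $L(d)$ has rank at most one. This contradicts Lemma 3.3(i), so $P(\beta)|_K\ge0$. Since $P(\beta)[\theta]=0$, it follows that $P(\beta)\theta\in K^\perp=\mathcal R(L(d))$. This affine condition on $\beta$ holds on the open set $\mathcal B$, and hence also at $\beta=0$. Thus $\theta\in\mathcal N_\infty(d)$.

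Next, suppose that $P(\beta)\theta=0$ with $\beta\in\mathcal B$. Let $d\ne0$, and suppose that $L(d)\theta$ is not orthogonal to some negative plane of $P(\beta)$. Choose a basis $e_1,e_2$ of that plane with $e_1^*L(d)\theta=1$ and $e_2^*L(d)\theta=0$. Put
$$e_1'=e_1-\tfrac12\big(e_1^*L(d)e_1\big)\theta,\qquad e_2'=e_2-\big(e_1^*L(d)e_2\big)\theta .$$
The Gram matrix of $P(\beta)$ is unchanged, so these vectors span a negative plane. Since $L(d)[\theta]=0$, the first row of the Gram matrix of $L(d)$ on $e_1',e_2'$ vanishes. This again contradicts Lemma 3.3(i).

The negative planes of $P(\beta)$ form a nonempty open set and thus span $\mathbb F^n$. Consequently, $L(d)\theta=0$ for all $d$, and $A\theta=0$. Hence $\theta$ belongs to every subspace in (15). At least one such subspace is present, because $\mathcal B$ either has a boundary point or equals $\mathbb R^k$. □

The single negative eigenvalue agrees with the necessary conditions of [17,23]. Example 3 in Table 1 shows that every boundary point may be needed in (15), and Example 4 shows that the null spaces at infinity cannot be omitted.

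## 7 Positive-definite constraints

### 7.1 Positive-definite $N$

Let $N>0$, let $M$ be any Hermitian matrix, and let $p$ be arbitrary. Then $\mathcal D$ is compact, so a solution exists. Denote the generalized eigenvalues of $(M-L(\beta),N)$ by $\mu_1(\beta)\le\mu_2(\beta)\le\cdots$. The function $\mu_1$ is concave, and it tends to $-\infty$ as $\|\beta\|\to\infty$ because the family is reduced. Let $\beta_0$ be any maximizer, and put $\alpha_0\triangleq\mu_1(\beta_0)$. The Lagrangian bound is $\alpha_0\gamma$.

**Theorem 7.1** *Assume that $N>0$ and $k+1=h_q$. If $\mu_q(\beta_0)>\alpha_0$, then $\alpha_{\max}=\alpha_0$. Otherwise,*
$$\alpha_{\max}=\inf_\Gamma\ \sup_{\beta\in\Gamma}\mu_q(\beta), \tag{16}$$
*where $\Gamma$ ranges over the unbounded connected subsets of $\mathbb R^k$ containing $\beta_0$. If in this case $p=1$, then rays suffice:*
$$\alpha_{\max}=\min_{\|d\|=1}\ \sup_{s\ge0}\ \mu_2(\beta_0+sd). \tag{17}$$

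*Proof* By a congruence, we may take $N=I$. Let $K$ be the eigenspace of $M-L(\beta_0)$ for $\alpha_0$. The optimality condition for $\beta_0$ [11] gives $X\ge0$ with $\operatorname{tr}X=1$, $\mathcal R(X)\subseteq K$, and $\langle L_i,X\rangle=0$ for all $i$. If $\mu_q(\beta_0)>\alpha_0$, then $\dim K\le p$. Thus $\gamma X=\Theta\Theta^*$ for a feasible $\Theta$ of cost $\alpha_0\gamma$, and $\alpha_{\max}=\alpha_0$.

Now let $\mu_q(\beta_0)=\alpha_0$, and denote the right-hand side of (16) by $\ell$. Both $\ell$ and $\alpha_{\max}$ are at least $\alpha_0$. If $\alpha_0<\alpha<\ell$, then the component of $\{\mu_q<\alpha\}$ containing $\beta_0$ is bounded, so $\alpha\in\mathcal S$. Hence $\ell\le\alpha_{\max}$.

For the reverse inequality, we may assume that $\alpha_0<\alpha_{\max}$. Then $P$ has a basin $\mathcal B$, and a positive multiple of $X$ lies in the set (7). By Lemma 3.2 and Theorem 3.5, some $E\in\mathcal E(\mathcal B)$ is contained in $K$. Since $P(\beta_0)|_K<0$, we obtain $\beta_0\in\mathcal B$. Every admissible $\Gamma$ therefore meets $\partial\mathcal B$ or is an unbounded subset of $\mathcal B$. In both cases, $\sup_\Gamma\mu_q\ge\alpha_{\max}$. This proves (16).

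Finally, let $p=1$, $\theta\in\mathcal W$, and $\alpha>\alpha_{\max}$. Then $\theta$ lies in a negative plane $E=\operatorname{span}\{\theta,e\}$ of $M-\alpha I-L(\beta_0)$. The equation $e^*L(d)\theta=0$ imposes at most $k-1$ real conditions, so it has a unit solution $d$. Since $L(d)[\theta]=0$, the form $L(d)|_E$ has rank at most one. Choose the sign of $d$ so that $L(d)|_E\ge0$. Then $\mu_2(\beta_0+sd)<\alpha$ for all $s\ge0$.

A limit point of these directions as $\alpha\downarrow\alpha_{\max}$ gives a ray on which $\mu_2\le\alpha_{\max}$. Together with (16), this proves (17). □

### 7.2 The CDT problem

Let $f$ and $g$ be arbitrary real quadratic polynomials, with homogenizations $\hat f(x,t)$ and $\hat g(x,t)$. Consider
$$\min\{f(x):\|x\|\le1,\ g(x)\le0\}, \tag{18}$$
and assume that some $x$ satisfies both inequalities strictly. In the variables $(x,t,u,v)$, take $\gamma=1$ and
$$M=\hat f,\qquad L_1=\|x\|^2+u^2-t^2,\qquad L_2=\hat g+v^2,\qquad N=t^2+\tfrac12L_1+\delta L_2,$$
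where $\delta>0$ is small enough that $N>0$.

**Corollary 7.2** *The optimal value of (18) is $\mu_1(\beta_0)$ if this eigenvalue is simple, and is given by (17) otherwise.*

*Proof* On $\mathcal Z$ we have $N=t^2$, so (4) and (18) have the same value. If $d_1d_2<0$, the variables $u$ and $v$ show that $L(d)$ is indefinite. If $d\ne0$ has nonnegative entries, then $u$ or $v$ gives a positive direction of $L(d)$, and the strictly feasible point gives a negative one. The remaining case follows by changing the sign of $d$. Hence the family is reduced, and Theorem 7.1 applies. □

## 8 Conclusions

For feasible problems with a positive-semidefinite cost, we extended the pencil description of the infimum and the solution set in [15] from one constraint to $h_{p+1}$ constraints. This is the smallest number for which the semidefinite relaxation can be inexact. In the reduced problem, a duality gap occurs exactly when the $(p+1)$st eigenvalue has a basin at the optimal value. For vector unknowns the basin is convex, and its boundary, including the part at infinity, yields all solutions.

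The argument does not reach beyond (3). If $k\ge h_q$, then on every $q$-dimensional subspace some $L(d)$ with $d\neq0$ is semidefinite, so no component has the property in Definition 3.1.

## Appendix

We verify the examples in Table 1. In each, $L(d)$ has a nonzero traceless principal submatrix for every $d\ne0$, so the family is reduced.

*Example 1.* The feasible set is $\{\pm1\}^3$, and six points attain the minimum $1$. The matrix $P(\beta)$ has off-diagonal entries $1$ and diagonal $(a,b,c)$ with $a+b+c=2$. Its determinant is $abc$. At $a=b=c$, its eigenvalues are $-\frac13,-\frac13,\frac83$. Hence $\lambda_2<0$ in the triangle $a,b,c>0$, and $\lambda_2=0$ on its boundary. The vertex $(2,0,0)$ has null vector $(1,-1,-1)$, and the other vertices give the remaining solutions up to sign.

For Examples 2 and 3, put
$$G(\beta)=\begin{bmatrix}1-\beta_1&-\beta_2\\-\beta_2&1+\beta_1\end{bmatrix},$$
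whose eigenvalues are $1\pm\|\beta\|$.

*Example 2.* We have
$$M-N-L(\beta)=\operatorname{diag}\big(G(\beta)+\operatorname{diag}(0,1-\beta_1),\,-G(\beta)\big).$$
The first block is positive semidefinite on the closed unit disk. Thus the open disk is a basin, and $\alpha_{\max}\ge1$. The set $\mathcal Z$ is given by $(u+iv)^2=x^2+2ixy$, and on it
$$N=|x|\sqrt{x^2+4y^2}-x^2-y^2 .$$
Taking $y=1$ and $x\to\infty$ gives $M/N\to1$, so $\alpha_{\max}=1$. Every null vector on the unit circle has $y=0$ and hence cost $0$, so it is infeasible. By (15), no solution exists.

*Example 3.* The set $\mathcal Z$ is given by $(u,v)=\pm(x,y)$, and every feasible point has cost $1$. Since $P(\beta)=\operatorname{diag}(G(\beta),-G(\beta))$, the basin is the open unit disk. Each boundary point yields four solutions. Each solution determines its boundary point through $G(\beta)(x,y)^{\mathrm T}=0$.

*Example 4.* The set $\mathcal Z$ is the union of the coordinate axes, and the solutions are $\pm\theta$ with $\theta=(0,0,1)^{\mathrm T}$. For every $\beta$,
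$$P(\beta)\theta=(1-\beta_2,\,-1-\beta_2,\,0)^{\mathrm T}\ne0,$$
so no Lagrange multiplier exists. By Theorem 5.2, $P$ has an unbounded basin. The solutions belong to $\mathcal N_\infty(d)$ for $d=\pm(1,0)$.
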